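# OPTIMAL INTRINSIC EXTRA TERMS FOR CONTROL PROBLEMS WITH CONVEX SET-VALUED MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the second-order necessary conditions of Páles and Zeidan, a convex constraint $g(t,x,u)\in Q(t)$ contributes the integral of the support function of the inner second-order tangent set of $Q(t)$. We determine how far this integrand can be raised among *intrinsic* integrands: those that are lower semicontinuous, determined by the parabolic blow-ups of the set, and unaffected by adjoining an active scalar inequality. The greatest one is the support function of a possibly larger tangent set, obtained by ignoring scales of logarithmic Banach density zero. If the mixed constraints have uniformly full rank and the multiplier is unique, the greatest one is a mean over scales. Both bounds are shown to be sharp by linear-quadratic examples in every dimension. For planar sets in the second setting, we also drop the intrinsic requirement. The existence of an unimprovable integrand is then equivalent to that of a medial limit, and so is independent of ZFC.

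**Key words.** second-order optimality conditions, set-valued constraints, second-order tangent sets, Banach density, medial limits

**AMS subject classifications.** 49K15, 49J53, 03E35

## 1. Introduction.

This paper is concerned with the optimal control problem

$$
(\mathcal{CP})\quad \text{Minimize } \ell(x(0),x(1))\quad\text{subject to}\quad
\begin{cases}
a(x(0),x(1))\in R,\quad a_0(x(0),x(1))=0,\\
\dot x=f(t,x,u)\ \text{ a.e. on }[0,1],\\
g(t,x,u)\in Q(t),\quad h(t,x,u)=0\ \text{ a.e.},\\
k(t,x(t))\in S(t)\ \text{ for all } t,
\end{cases}
$$

where $R$, $S(t)$, and $Q(t)\subset\mathbb R^\gamma$ are finite-dimensional closed convex sets with nonempty interior.

Since the work of Kawasaki [Kaw88] and Cominetti [Com90], inclusion constraints have been known to produce an extra term in second-order necessary conditions. For $(\mathcal{CP})$, this term is the support function of a subset of a function space. Páles and Zeidan [PZ00], [PZ03] wrote the part due to $g\in Q(t)$ as an integral whose integrand at time $t$ involves only the set $Q(t)$. We ask how much this integrand can be improved.

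Below, $B_\rho$ is the closed ball of radius $\rho$ about $0$, $\delta^*$ is the support function, and $N(x|Q)$ is the normal cone.

DEFINITION. For a closed convex subset $Q$ of a normed space, a point $x\in Q$, and a vector $d$, put
$$V_s=V_s(x,d|Q):=e^{2s}(Q-x-e^{-s}d)\qquad(s\in\mathbb R).$$
Thus $v\in V_s$ means that $x+\varepsilon d+\varepsilon^2v\in Q$ for $\varepsilon=e^{-s}$. Let $V(x,d|Q)$ be the set of those $v$ having a neighborhood that lies in $V_s$ for all large $s$. We call $(Q,x,d)$ a *triple* if the space is some $\mathbb R^\gamma$ and $V(x,d|Q)\ne\emptyset$. For a triple we write
$$P:=N(x|Q)\cap d^\perp,\qquad M:=\sup_s\operatorname{dist}(0,V_s)<\infty .$$
An *integrand* $\Sigma$ assigns to every triple a positively homogeneous function $\Sigma(x,d|Q):P\to\mathbb R$.

The inner and outer second-order tangent sets of a triple are
$$T^i:=\{v\mid \lim_{s\to\infty}\operatorname{dist}(v,V_s)=0\},\qquad T^o:=\{v\mid \liminf_{s\to\infty}\operatorname{dist}(v,V_s)=0\}.$$
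Their support functions are integrands, denoted by $E^i$ and $E^o$. By convexity, $T^i$ is the closure of $V(x,d|Q)$. Hence $E^i$ is the function $\overline{\mathrm{co}}\,\mathbf E$ of [PZ03, Theorem 2.3], and the main result of that paper takes the following form. Its terminology is explained in section 2.

THEOREM 1.1 ([PZ03, Theorem 4.1]). *Let $(\hat x,\hat u)$ be a regular weak local minimum of $(\mathcal{CP})$, let $(\delta x,\delta u)$ be a regular critical arc, and put $d:=\hat g_x\delta x+\hat g_u\delta u$. Then, for $\Sigma=E^i$, there is a multiplier $\Lambda$ such that*
$$\Omega(\Lambda)\ \ge\ \int_0^1\Sigma(\hat g(t),d(t)|Q(t))(\varphi(t))\,dt.\tag{1.1}$$

Here $\varphi\in L^1$ is the component of $\Lambda$ attached to $g$, and $\Omega$ is half the second variation of the Lagrangian minus the extra terms due to $R$ and $S$. We leave those two terms unchanged.

An integrand $\Sigma$ is *valid* for a class of problems if Theorem 1.1 holds with $\Sigma$ on that class, the function under the integral being integrable. A larger valid integrand gives a stronger theorem. This raises two questions:

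- Can $T^i$ be replaced by $T^o$, or by some set between them?
- Is there a valid integrand that admits no further improvement?

The answers involve averaging over scales. For a bounded measurable function $\chi$ on $[0,\infty)$, the upper and lower Banach means (cf. [Lor48]) are
$$\overline{\mathfrak M}\chi:=\lim_{l\to\infty}\ \limsup_{r\to\infty}\frac1l\int_r^{r+l}\chi(s)\,ds,\qquad \underline{\mathfrak M}\chi:=-\overline{\mathfrak M}(-\chi).$$
Define the *essential second-order tangent set*, and two integrands, by
$$T^e:=\{v\mid \overline{\mathfrak M}_s\operatorname{dist}(v,V_s)=0\},$$
$$E^e(\xi):=\delta^*(\xi|T^e),\qquad E^m(\xi):=\sup_{\rho>M}\ \underline{\mathfrak M}_s\,\delta^*(\xi|V_s\cap B_\rho).$$
Thus $v\in T^e$ exactly when, for each $\eta>0$, the set of $s\ge0$ with $\operatorname{dist}(v,V_s)>\eta$ has Banach density zero.

Our main result, Corollary 4.3, concerns the *intrinsic* integrands defined in section 2. Their principal property is that they depend on $Q$ only through the limits of its parabolic rescalings, as $E^i$ and $E^o$ do. Under the hypotheses of Theorem 1.1, the greatest valid intrinsic integrand is $E^e$. For problems with mixed constraints of uniformly full rank and a unique multiplier, it is $E^m$. Where $T^i=T^o$, all four integrands agree. In general, each inequality in $E^i\le E^e\le E^m\le E^o$ can be strict, by an arbitrarily large factor.

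The later pointwise conditions known to us, such as [Hoe12], [FO18], and [Den20], also use the inner set. Outer objects enter conditions of another kind. Bonnans, Cominetti, and Shapiro [BCS99], [BS00] allow convex subsets of the outer set of the whole constraint. Christof and Wachsmuth [CW18] obtain no-gap conditions from a curvature functional of the whole admissible set. For related finite-dimensional results, see [GYZ22]. Such terms are not, in general, integrals of pointwise data, and section 6 shows that this is unavoidable.

The paper is organized as follows. Section 2 fixes the setting and proves a separation lemma. Section 3 constructs measurable families of convex sets that share the blow-ups of a given set but are out of phase with each other. Section 4 proves the two necessary conditions and their sharpness. Section 5 treats integrands that need not be intrinsic, for planar sets. Section 6 gives explicit examples.

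## 2. Auxiliary results.

In $(\mathcal{CP})$, the state $x$ is absolutely continuous and $u\in L^\infty$. A weak local minimum is a local minimum for the uniform norm of $(x,u)$. A hat denotes evaluation along an admissible pair $\hat z=(\hat x,\hat u)$. The sets of bounded measurable selections of $Q$ and of continuous selections of $S$ are $\operatorname{sel}_\infty(Q)$ and $\operatorname{sel}_C(S)$. As in [PZ03, section 4], $\hat z$ is *regular* if the following conditions hold.

- **(H1)** The data are measurable and are strictly differentiable in the state and control variables along $\hat z$. This holds $L^1$-uniformly in $t$ for $f$, $L^\infty$-uniformly for $g$ and $h$, and uniformly for $k$. Their values and derivatives along $\hat z$ are integrable for $f$, essentially bounded for $g$ and $h$, and continuous for $k$.
- **(H2)** $S$ is lower semicontinuous, $Q$ is measurable, and almost every $Q(t)$ contains a ball of fixed radius lying in a fixed bounded set.
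- **(H3)** There are $\tau>0$ and $d_1,\dots,d_q$ in the tangent cone to $\operatorname{sel}_\infty(Q)$ at $\hat g$ such that, for a.e. $t$ and all $(\xi,\eta)$,
$$|\xi^T\hat g_u(t)+\eta^T\hat h_u(t)|^2+\sum_{i=1}^q[(\xi^Td_i(t))^+]^2\ge\tau|(\xi,\eta)|^2.$$

On $C\times L^\infty$, the problem is to minimize $\mathbf F(z)$ subject to $\mathbf G(z)\in\mathbf Q$ and $\mathbf H(z)=0$. Here $\mathbf G=(\mathbf G_0,\mathbf G_1)$, with $\mathbf G_0$ given by $(a,k)$ and $\mathbf G_1$ by $g$. The set $\mathbf Q$ is $(R\times\operatorname{sel}_C(S))\times\operatorname{sel}_\infty(Q)$. The map $\mathbf H$ collects $h$, $a_0$, and the integrated state equation. All derivatives are taken at $\hat z$.

An arc $\delta z$ is *critical* if $\mathbf F'\delta z\le0$, $\mathbf H'\delta z=0$, and
$$V(\mathbf G(\hat z),\mathbf G'\delta z|\mathbf Q)=\mathbf V_0\times\mathbf V_1$$
is nonempty. It is *regular* if the data have second-order directional derivatives along it, with the same uniformity as in (H1).

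A *multiplier* is a nonzero $\Lambda=(\lambda,v^*,y^*)$, with $v^*=(v_0^*,v_1^*)$, such that
$$\lambda\ge0,\quad v^*\in N(\mathbf G(\hat z)|\mathbf Q),\quad\langle v^*,\mathbf G'\delta z\rangle=0,\quad\lambda\mathbf F'+v^*\mathbf G'+y^*\mathbf H'=0.$$
We call the problem *nondegenerate* at $(\hat z,\delta z)$ if (H3) holds with $q=0$ and the multiplier is unique up to a positive factor.

We take three facts from the proof of [PZ03, Theorem 4.1].

- The maps $\mathbf F,\mathbf G,\mathbf H$ are strictly differentiable at $\hat z$ and have second-order directional derivatives $\mathbf F'',\mathbf G'',\mathbf H''$ along $\delta z$.
- The operator $\hat h_u$ has a bounded right inverse. The derivative of the remaining part of $\mathbf H$ is Fredholm in $x$ and compact in $u$. Substituting the right inverse into $\mathbf H'$ thus gives a Fredholm operator, so $\mathbf H'$ has closed range.
- For every multiplier, $v_1^*$ is represented by some $\varphi\in L^1$ with $\varphi(t)\in N(\hat g(t)|Q(t))\cap d(t)^\perp$ a.e., and $\Lambda$ yields the first-order conditions (4.7)–(4.13) of [PZ03].

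With
$$\Omega(\Lambda):=\tfrac12\big(\lambda\mathbf F''+\langle v^*,\mathbf G''\rangle+\langle y^*,\mathbf H''\rangle\big)-\delta^*(v_0^*|\mathbf V_0),$$
inequality (1.1) for $\Sigma=E^i$ is inequality (4.14) of that paper.

Write $V_s(t):=V_s(\hat g(t),d(t)|Q(t))$, and similarly $T^e(t)$ and $M(t)$. For each $v_0\in\mathbf V_1$ there are $\eta_0>0$ and $s_0$ such that
$$v_0(t)+B_{\eta_0}\subset V_s(t)\qquad\text{for a.e. }t\text{ and all }s\ge s_0.\tag{2.1}$$
In particular, $M(\cdot)$ is essentially bounded.

The next lemma is the separation argument of Dubovitskii and Milyutin [DM65]. We run it along a sequence of scales, as in [BCS99], and allow weakly null corrections of the control.

LEMMA 2.1. *Under the hypotheses of Theorem 1.1, let $\mathcal V\supset\mathbf V_1$ be an open convex subset of $L^\infty$. Suppose that for each $v\in\mathcal V$ there are $\eta>0$, $s_n\to\infty$, and a weak$^*$ null sequence $u_n\in L^\infty$ such that*
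$$\hat h_uu_n=0,\qquad v(t)+\hat g_u(t)u_n(t)+B_\eta\subset V_{s_n}(t)\quad\text{a.e.}$$
*Then some multiplier satisfies $\Omega(\Lambda)\ge\delta^*(\varphi|\mathcal V)$.*

*Proof.* If $\mathbf H'$ is not onto, take $\lambda=0$, $v^*=0$, and a nonzero $y^*$ annihilating its range, with the sign chosen so that $\langle y^*,\mathbf H''\rangle\ge0$.

Let $\mathbf H'$ be onto. We claim that no $w$ satisfies
$$\mathbf F'w+\tfrac12\mathbf F''<0,\qquad\mathbf G'w+\tfrac12\mathbf G''\in\mathbf V_0\times\mathcal V,\qquad\mathbf H'w+\tfrac12\mathbf H''=0.$$
Otherwise, apply the hypothesis to $v=\mathbf G_1'w+\frac12\mathbf G_1''$, and put
$$\varepsilon_n=e^{-s_n},\qquad w_n=w+(0,u_n),\qquad z_n=\hat z+\varepsilon_n\delta z+\varepsilon_n^2w_n.$$
The $w_n$ are bounded. Strict differentiability therefore gives, for $\mathbf L=(\mathbf F,\mathbf G,\mathbf H)$,
$$\mathbf L(z_n)=\mathbf L(\hat z)+\varepsilon_n\mathbf L'\delta z+\varepsilon_n^2(\mathbf L'w_n+\tfrac12\mathbf L'')+o(\varepsilon_n^2).$$
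The primitives of $\hat f_uu_n$ tend to zero uniformly, so $\mathbf H(z_n)=o(\varepsilon_n^2)$. By the Lyusternik–Graves theorem, a change of $z_n$ by $o(\varepsilon_n^2)$ achieves $\mathbf H(z_n)=0$, and the expansion persists. Since $\mathbf F$ and $\mathbf G_0$ do not depend on $u$, the corrected points are eventually admissible and have smaller cost than $\hat z$. This proves the claim.

Consequently, zero does not belong to the convex set
$$\{\mathbf L'w+\tfrac12\mathbf L''+(r,-v,0)\mid w\in C\times L^\infty,\ r>0,\ v\in\mathbf V_0\times\mathcal V\},$$
which is open by the open mapping theorem. Separation yields a nonzero $(\lambda,v^*,y^*)$ with $\lambda\ge0$, with $\lambda\mathbf F'+v^*\mathbf G'+y^*\mathbf H'=0$, and with
$$\tfrac12\big(\lambda\mathbf F''+\langle v^*,\mathbf G''\rangle+\langle y^*,\mathbf H''\rangle\big)\ge\delta^*(v^*|\mathbf V_0\times\mathcal V).$$
In particular, $v^*$ is bounded above on $\mathbf V_0\times\mathbf V_1$. That set is stable under adding elements of $\operatorname{cone}(\mathbf Q-\mathbf G(\hat z))$ and real multiples of $\mathbf G'\delta z$. Hence $v^*$ has the two remaining properties of a multiplier. $\square$

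We now turn to blow-ups. Convergence of closed sets is in the sense of Painlevé and Kuratowski; for this notion and for measurable selections we refer to [RW98]. The closed convex subsets of $\mathbb R^\gamma$ that meet $B_\rho$ form a compact metrizable space $\mathcal K_\rho$. The functions $W\mapsto\operatorname{dist}(v,W)$ and, for $\rho'>\rho$, $W\mapsto\delta^*(\xi|W\cap B_{\rho'})$ are continuous on it.

For a triple and $\varepsilon=e^{-s}$, consider
$$D_s(b,v):=\varepsilon^{-2}\operatorname{dist}(x+\varepsilon bd+\varepsilon^2v,Q)\qquad(b>0).$$
These functions are convex and lie between $0$ and $Mb^2+|v|$, so they are locally Lipschitz uniformly in $s$. Since $\operatorname{dist}(v,V_{s+r})=e^{2r}D_s(e^{-r},e^{-2r}v)$, the path $s\mapsto V_s$ is uniformly continuous in $\mathcal K_M$. Thus every sequence tending to $\infty$ has a subsequence $(s_n)$ for which all the limits
$$W_r=\lim_n V_{s_n+r}\qquad(r\in\mathbb R)$$
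exist. Such a family $(W_r)$ is called a *blow-up*. Two triples are *similar* if they have the same $d$, the same cone $P$, and the same blow-ups.

DEFINITION. An integrand $\Sigma$ is *intrinsic* if

- **(I1)** each function $\Sigma(x,d|Q)$ is lower semicontinuous on $P$;
- **(I2)** similar triples receive the same function;
- **(I3)** $\Sigma((x,0),(d,0)|Q\times\mathbb R_-)(\xi,\beta)=\Sigma(x,d|Q)(\xi)$ for all $\beta\ge0$.

Condition (I3) says that an additional active scalar inequality contributes no extra term.

LEMMA 2.2. *The integrands $E^i,E^e,E^m,E^o$ are intrinsic, and*
$$E^i\le E^e\le E^m\le E^o\le0.$$

*Proof.* Each of the four functions is a supremum of Lipschitz functions of $\xi$, which gives (I1). Property (I3) holds because the sets $V_s$ of the product are $V_s\times\mathbb R_-$.

The sets $T^i$ and $T^o$ are the intersection and the union of $W_0$ over all blow-ups. Moreover, if $\Phi$ is continuous on $\mathcal K_M$, then $\limsup_r\int_r^{r+l}\Phi(V_s)\,ds$ is the supremum of $\int_0^l\Phi(W_r)\,dr$ over all blow-ups. This gives (I2) in all four cases.

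By subadditivity, the limit in $l$ defining $\overline{\mathfrak M}$ exists and equals the infimum over $l$. Cutting $[0,l]$ into blocks of fixed length gives
$$\limsup_{l\to\infty}\frac1l\int_0^l\chi\ \le\ \overline{\mathfrak M}\chi\ \le\ \limsup_{s\to\infty}\chi(s).\tag{2.2}$$
Hence $E^i\le E^e$ and, by compactness of $B_\rho$, $E^m\le E^o$. For $v\in T^e$ and $\rho>2|v|+M$,
$$\delta^*(\xi|V_s\cap B_\rho)\ge\langle\xi,v\rangle-|\xi|\operatorname{dist}(v,V_s),$$
so $E^e\le E^m$. Finally, $E^o\le0$ because each $V_s$ lies in the polar cone $P^\circ$. $\square$

## 3. Convex sets with prescribed blow-ups.

Fix a triple $(Q,0,d)$ with $d\ne0$ and $P\ne\{0\}$. We wish to rearrange the scales of $Q$ while preserving convexity and the blow-ups. To this end we describe convex sets by lists of half-spaces, each of which matters near one scale only. Such lists can be cut and pasted.

Put $\pi(z):=\langle z,d\rangle/|d|^2$ and $L:=\operatorname{span}P\subset d^\perp$. Let $\nu$ be the orthogonal projection onto $L$ of an interior point of $Q$. Then $\langle\zeta,\nu\rangle<0$ for $\zeta\in P\setminus\{0\}$, so
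$$\Xi:=\{\zeta\in P\mid\langle\zeta,\nu\rangle=-1\}$$
is a compact convex base of $P$. Set $K:=1+M\max_{\zeta\in\Xi}|\zeta|$.

Let $\mathcal Y$ be the space of closed sets $\Gamma$ with
$$\mathbb R\times\{0\}\times\Xi\ \subset\ \Gamma\ \subset\ \mathbb R\times[0,K]\times\Xi.$$
It is compact and metrizable; fix a metric $\varrho$. Translation of the first coordinate, $\Gamma\mapsto\Gamma-s$, is a continuous flow on $\mathcal Y$. Let $\omega(\Gamma)$ be the set of cluster points of $\Gamma-s$ as $s\to\infty$. Define
$$Q_\Gamma:=\{z\mid\langle\zeta,z\rangle+\kappa(2e^{-\sigma}\pi(z)-e^{-2\sigma})\le0\ \text{ for all }(\sigma,\kappa,\zeta)\in\Gamma\},$$
$$W(\Gamma):=\{v\mid\langle\zeta,v\rangle+\kappa(2e^{-\sigma}-e^{-2\sigma})\le0\ \text{ for all }(\sigma,\kappa,\zeta)\in\Gamma\}.$$

Since $2e^{-\sigma}b-e^{-2\sigma}\le b^2$, we have
$$Q_*:=\{z\mid\max_{\zeta\in\Xi}\langle\zeta,z\rangle+K\pi(z)^2\le0\}\ \subset\ Q_\Gamma\ \subset\ P^\circ.\tag{3.1}$$
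The set $Q_*$ contains $P^\circ\cap d^\perp$ and the points $bd+Kb^2\nu$, $b\in\mathbb R$. It has $\nu$ in its interior, and $(K+1)\nu\in V(0,d|Q_*)$. It follows that $(Q_\Gamma,0,d)$ is a triple whose cone is $P$. The definitions also give
$$K\nu\in W(\Gamma)\subset P^\circ,\qquad W(\Gamma)+L^\perp=W(\Gamma),\tag{3.2}$$
$$e^{-s}d+e^{-2s}v\in Q_\Gamma\iff v\in W(\Gamma-s)\qquad(v\in d^\perp).\tag{3.3}$$

LEMMA 3.1.

(i) *The map $\Gamma\mapsto W(\Gamma)$ is continuous. If $s_n\to\infty$ and $\Gamma-s_n\to\Gamma^*$, then $V_{s_n}(0,d|Q_\Gamma)\to W(\Gamma^*)$.*

(ii) *There is $\Gamma^Q\in\mathcal Y$ such that $V_{s_n}(0,d|Q)\to W(\Gamma^*)$ whenever $s_n\to\infty$ and $\Gamma^Q-s_n\to\Gamma^*$.*

*Proof.* (i) Put
$$\Theta(\Gamma,b,v):=\sup_{(\sigma,\kappa,\zeta)\in\Gamma}\big[\langle\zeta,v\rangle+\kappa(2be^{-\sigma}-e^{-2\sigma})^+\big].$$
The second summand tends to zero as $|\sigma|\to\infty$, uniformly for bounded $b$, and every $\Gamma$ contains all points with $\kappa=0$. Hence $\Theta$ is jointly continuous. We have
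$$W(\Gamma)=\{v\mid\Theta(\Gamma,1,v)\le0\},\qquad V_s(0,d|Q_\Gamma)=\{v\mid\Theta(\Gamma-s,1+e^{-s}\pi(v),v)\le0\}.$$
As $\Theta(\Gamma,1,v+r\nu)=\Theta(\Gamma,1,v)-r$, the points of strict inequality are dense in $W(\Gamma)$. Both assertions follow.

(ii) Call $(\sigma,\kappa,\zeta)\in\mathbb R\times[0,K]\times\Xi$ *supporting* if there is $\zeta'\in d^\perp$ with $\langle\zeta',\nu\rangle=-1$, with $|\zeta'-\zeta|=\operatorname{dist}(\zeta',\Xi)\le1$, and with
$$\langle\zeta',z\rangle+\kappa(2e^{-\sigma}\pi(z)-e^{-2\sigma})\le0\qquad(z\in Q).\tag{3.4}$$
Let $\Gamma^Q$ be the closure of the set of points that are supporting or have $\kappa=0$. Suppose that $\Gamma^Q-s_n\to\Gamma^*$, and put $\varepsilon_n=e^{-s_n}$. By compactness we may assume that $V_{s_n}\to W$. We must show that $W=W(\Gamma^*)$.

Let $v\in W$, and choose $v_n\in V_{s_n}$ tending to $v$. The inequalities with $\kappa=0$ hold at $v$, because $W\subset P^\circ$. A point $(\sigma,\kappa,\zeta)\in\Gamma^*$ with $\kappa>0$ is a limit of points $(\sigma_n-s_n,\kappa_n,\zeta_n)$, where $(\sigma_n,\kappa_n,\zeta_n)$ is supporting with some vector $\zeta_n'$. Since $\sigma_n\to\infty$, (3.4) places every cluster point of the bounded sequence $(\zeta'_n)$ in $\Xi$. Hence $\zeta_n'\to\zeta$. Insert $z=\varepsilon_nd+\varepsilon_n^2v_n$ in (3.4), divide by $\varepsilon_n^2$, and pass to the limit. This gives $v\in W(\Gamma^*)$.

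Now let $v\notin W$. For large $n$, separation provides unit vectors $\xi_n$ such that
$$\langle\xi_n,v\rangle+p_n-q_n=\operatorname{dist}(v,V_{s_n}),\qquad p_n:=\frac{\langle\xi_n,d\rangle}{\varepsilon_n},\quad q_n:=\frac{\delta^*(\xi_n|Q)}{\varepsilon_n^2}\ge0.$$
Thus $p_n-q_n$ is bounded. From $\operatorname{dist}(b\varepsilon_nd,Q)\le Mb^2\varepsilon_n^2$ we obtain
$$bp_n-q_n\le Mb^2\qquad(b>0).\tag{3.5}$$
The case $b=2$, together with $q_n\ge0$, shows that $p_n$ and $q_n$ are bounded. Along a subsequence, $(\xi_n,p_n,q_n)\to(\xi,p,q)$. Then $\xi\in P$, $|\xi|=1$, and $\langle\xi,v\rangle+p-q>0$.

If $p\le q$, then $v\notin P^\circ$, so $v\notin W(\Gamma^*)$. Suppose that $p>q$. Then (3.5) gives $p_n^2\le4Mq_n$ for large $n$, whence $q>0$. Put $c_n:=-\langle\xi_n,\nu\rangle$. Its limit $c$ is positive, $\zeta:=\xi/c\in\Xi$, and $1/c=|\zeta|$. Let $c_n\zeta_n'$ be the projection of $\xi_n$ onto $d^\perp$, and set
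$$\kappa_n:=\frac{p_n^2}{4q_nc_n},\qquad e^{-\sigma_n}:=\frac{2\varepsilon_nq_n}{p_n}.$$
For large $n$ we have $\kappa_n\le M/c_n\le K$. With these values, (3.4) is the inequality $\langle\xi_n,z\rangle\le\delta^*(\xi_n|Q)$ divided by $c_n$. As $\zeta'_n\to\zeta$, we obtain in the limit a point $(\sigma,\kappa,\zeta)\in\Gamma^*$ with $\kappa(2e^{-\sigma}-e^{-2\sigma})=(p-q)/c$. Its inequality fails at $v$. $\square$

The lemma has two consequences. First,
$$\omega(\Gamma)=\omega(\Gamma^Q)\ \Longrightarrow\ (Q_\Gamma,0,d)\text{ is similar to }(Q,0,d),\tag{3.6}$$
since the blow-ups of both triples are the families $(W(\Gamma^*-r))_r$ with $\Gamma^*\in\omega(\Gamma^Q)$. Second, if $\rho\ge\max(M,K|\nu|)$ and $\Phi$ is continuous on $\mathcal K_\rho$, then
$$\Phi(V_s(0,d|Q))-\Phi(W(\Gamma^Q-s))\to0\qquad(s\to\infty).\tag{3.7}$$

The next theorem converts means over scales into means over short time intervals. Its proof uses the concatenation and shadowing of asymptotic pseudo-orbits, a standard device in dynamics (cf. [BH96]). A related method realizes limit sets of subharmonic functions [Aza09].

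THEOREM 3.2. *Let $F_1,\dots,F_m:\mathcal Y\to[0,\infty)$ be continuous, and put $\mu_i:=\overline{\mathfrak M}_sF_i(\Gamma^Q-s)$. There are a Borel map $t\mapsto\Gamma_t$ from $[0,1]$ to $\mathcal Y$ and finite partitions $\mathcal J_s$ of $[0,1]$ into intervals of length at most $e^{-3s}$ such that:*

(i) *$\widetilde Q(t):=Q_{\Gamma_t}$ is measurable, and every $(\widetilde Q(t),0,d)$ is similar to $(Q,0,d)$;*

(ii) *for each $i$,*
$$\liminf_{s\to\infty}\ \min_{J\in\mathcal J_s}\frac1{|J|}\int_JF_i(\Gamma_t-s)\,dt\ \ge\ \frac{\mu_i}m.$$

*Proof.* Write $y(s):=\Gamma^Q-s$.

*Step 1: almost closed loops.* We claim that, for given $i$ and $n$, there are arbitrarily large integers $\alpha<\beta$ such that $\varrho(y(\alpha),y(\beta))\le1/n$ and the mean of $F_i\circ y$ over $[\alpha,\beta]$ is at least $\mu_i-1/n$.

Split $\mathcal Y$ into $N$ cells of diameter at most $1/n$. For each large integer $l$, there are arbitrarily late intervals of length $l$, with integer ends, over which the mean is at least $\mu_i-1/(2n)$. Start at the left end of such an interval. Move to the last integer time in it at which $y$ is in the current cell, advance one unit, and repeat until the right end is reached.

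No cell is current twice. The interval therefore splits into at most $N$ unit steps and at most $N$ subintervals at whose two ends $y$ is in the same cell. The unit steps contribute at most $N\max F_i$ to the integral. For large $l$, one of the subintervals has the required mean.

*Step 2: one path through all the loops.* Choose such intervals $I_{i,n}=[\alpha_{i,n},\beta_{i,n}]$. Passing to subsequences, we may assume that $y(\alpha_{1,n})$ converges and that $I_{1,1},\dots,I_{m,1},I_{1,2},\dots$ are disjoint and occur in this order.

The $n$th *circuit* follows $y$ over $[\alpha_{1,n},\alpha_{1,n+1}]$, but traverses each $I_{i,n}$ several times in succession. The numbers of repetitions are chosen so that each of these $m$ loops takes at least the fraction $(1-1/n)/m$ of the total duration $T_n$. Since $F_i\ge0$, its mean over the circuit is at least $\mu_i/m-o(1)$.

Let $z:[0,\infty)\to\mathcal Y$ be the right-continuous path that runs the first circuit $T_2^3$ times, then the second circuit $T_3^3$ times, and so on. It has the same cluster points at infinity as $y$. It follows the flow except for jumps at integer times, and the sizes of the jumps tend to zero. For large $s$, every circuit meeting $[s,2s]$ has duration at most $(2s)^{1/3}$. Therefore
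$$\frac1{|I|}\int_IF_i(z(r))\,dr\ge\frac{\mu_i}m-o(1)\tag{3.8}$$
as $s\to\infty$, uniformly over intervals $I\subset[s,2s]$ with $|I|\ge\sqrt s/2$.

*Step 3: delays.* Put $n_j:=\lceil5e^{j+1}\rceil$ for $j\ge0$. From disjoint infinite sets of binary digits of $t$, form independent random variables $U_j(t)$, uniform on $[0,1]$, such that $U_j$ uses only digits beyond position $n_j$. For $s\ge1$, set
$$w(s,t):=\sqrt s\sum_{j\ge0}(1-|\log s-j|)^+U_j(t),\qquad z_t(s):=z(s+w(s,t)).$$
The function $w$ is locally Lipschitz in $s$, with $0\le w\le\sqrt s$ and $|\partial_sw|\le2/\sqrt s$. Hence each $z_t$ has the cluster set $\omega(\Gamma^Q)$. An interval of bounded length contains boundedly many jumps of $z$. So, for arbitrary $t_n$,
$$s_n\to\infty,\quad r_n\to r,\quad z_{t_n}(s_n)\to\Gamma^*\quad\Longrightarrow\quad z_{t_n}(s_n+r_n)\to\Gamma^*-r.\tag{3.9}$$

For $e^j\le s<e^{j+1}$, let $\mathcal J_s$ consist of the dyadic intervals of length $2^{-n_j}\le e^{-3s}$. On each such interval $J$, the variables $U_j$ and $U_{j+1}$ are still independent and uniform. Only these two enter $w(s,\cdot)$, and one of them has coefficient at least $\sqrt s/2$. Conditioning on the other and using (3.8), we get, uniformly in $J$,
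$$\frac1{|J|}\int_JF_i(z_t(s))\,dt\ge\frac{\mu_i}m-o(1).\tag{3.10}$$

*Step 4: pasting.* Let $\Gamma_t$ be the union of $\mathbb R\times\{0\}\times\Xi$ and the pieces
$$\{(j+\sigma,\kappa,\zeta)\mid(\sigma,\kappa,\zeta)\in z_t(j),\ |\sigma|\le1\}\qquad(j=1,2,\dots).$$
The union is locally finite, so $\Gamma_t\in\mathcal Y$. The set of $t$ for which $\Gamma_t$ meets a given compact set is Borel, so $t\mapsto\Gamma_t$ is Borel. Since $Q_\Gamma=\{v\mid\Theta(\Gamma,\pi(v),v)\le0\}$, the map $\widetilde Q$ is measurable.

We claim that
$$\sup_t\varrho(\Gamma_t-s,z_t(s))\to0\qquad(s\to\infty).\tag{3.11}$$
By compactness, it suffices to show that $\Gamma_{t_n}-s_n\to\Gamma^*$ when $s_n\to\infty$, $z_{t_n}(s_n)\to\Gamma^*$, and $s_n-\lfloor s_n\rfloor\to\theta$.

Fix an integer $l$, and put $j_n=\lfloor s_n\rfloor+l$ and $r_n=j_n-s_n$. The $j_n$th piece of $\Gamma_{t_n}-s_n$ is the part of $z_{t_n}(j_n)+r_n$ lying over $[r_n-1,r_n+1]$. By (3.9), $z_{t_n}(j_n)+r_n\to\Gamma^*$. Only finitely many $l$ matter over a bounded interval, so the outer limit of $\Gamma_{t_n}-s_n$ lies in $\Gamma^*$. The open intervals $(l-\theta-1,l-\theta+1)$ cover $\mathbb R$, so the inner limit contains $\Gamma^*$. This proves (3.11).

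Thus $\omega(\Gamma_t)=\omega(\Gamma^Q)$, and (i) follows from (3.6). Assertion (ii) follows from (3.10), (3.11), and the uniform continuity of $F_i$. $\square$

## 4. Main results.

We first prove the necessary conditions. They rest on the fact that upper densities obey a Fatou inequality, a property studied for general filters in [Sol00].

THEOREM 4.1. *Assume the hypotheses of Theorem 1.1.*

(i) *Some multiplier satisfies (1.1) with $\Sigma=E^e$.*

(ii) *If the problem is nondegenerate, its multiplier satisfies (1.1) with $\Sigma=E^m$. Moreover, for every $\rho>\operatorname{ess\,sup}M(t)$,*
$$\Omega(\Lambda)\ge\limsup_{s\to\infty}\int_0^1\delta^*(\varphi(t)|V_s(t)\cap B_\rho)\,dt.\tag{4.1}$$

*Proof.* (i) The function $\overline{\mathfrak M}_s\operatorname{dist}(v,V_s(t))$ is measurable in $t$, and convex and $1$-Lipschitz in $v$. Hence $T^e(\cdot)$ is measurable with closed convex values. By (2.1), any fixed $v_0\in\mathbf V_1$ is a bounded selection of it. Choose measurable selections $v_1,v_2,\dots$ whose values are dense in $T^e(t)$, and put
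$$\chi(s):=\sum_{j\ge1}2^{-j}\int_0^1\min\{1,\operatorname{dist}(v_j(t),V_s(t))\}\,dt.$$
By (2.2), Fubini's theorem, and dominated convergence, $l^{-1}\int_0^l\chi\to0$. So there are $s_n\to\infty$ with $\sum_n\chi(s_n)<\infty$. It follows that, for a.e. $t$,
$$\operatorname{dist}(v,V_{s_n}(t))\to0\qquad\text{for all }v\in T^e(t).$$

Let $\mathcal V$ be the set of $v\in L^\infty$ for which there is $\eta>0$ with $v(t)+B_\eta\subset V_{s_n}(t)$ a.e. for all large $n$. Lemma 2.1 applies with $u_n=0$. It gives a multiplier with $\Omega(\Lambda)\ge\delta^*(\varphi|\mathcal V)$.

Let $v$ be a bounded measurable selection of $T^e(\cdot)$, and let $0<\theta<1$. By Egorov's theorem, $\operatorname{dist}(v(t),V_{s_n}(t))\to0$ uniformly on a set $A$ whose complement has arbitrarily small measure. By (2.1) and convexity, the function equal to $(1-\theta)v+\theta v_0$ on $A$, and to $v_0$ elsewhere, belongs to $\mathcal V$. Hence $\Omega(\Lambda)\ge\int\langle\varphi,v\rangle$. The supremum of these integrals over $v$ is $\int\delta^*(\varphi(t)|T^e(t))\,dt$, by [RW98, Theorem 14.60].

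(ii) Fix the multiplier $\Lambda$, and choose $s_n\to\infty$ realizing the upper limit in (4.1). Let $v_n(t)$ be a measurable maximizer of $\langle\varphi(t),\cdot\rangle$ on $V_{s_n}(t)\cap B_\rho$. We may assume that $v_n\to v$ weakly$^*$. The set
$$\mathcal V:=\{(1-\theta)v+\theta v_0\mid0<\theta\le1,\ v_0\in\mathbf V_1\}$$
is open and convex, and contains $\mathbf V_1$.

Since (H3) holds with $q=0$, the matrix formed by the rows of $\hat g_u$ and $\hat h_u$ has a bounded measurable right inverse. Given an element $(1-\theta)v+\theta v_0$ of $\mathcal V$, we thus obtain a weak$^*$ null sequence $u_n$ with
$$\hat g_uu_n=(1-\theta)(v_n-v),\qquad\hat h_uu_n=0.$$
By (2.1), $(1-\theta)v_n(t)+\theta v_0(t)+B_{\theta\eta_0}\subset V_{s_n}(t)$ for large $n$. Lemma 2.1 and the uniqueness of the multiplier now give
$$\Omega(\Lambda)\ge\int\langle\varphi,v\rangle=\lim_n\int\langle\varphi,v_n\rangle,$$
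which is (4.1).

The upper limit in (4.1) is at least the lower limit of the averages over $s\in[0,l]$. By Fatou's lemma and (2.2), this is at least $\int\underline{\mathfrak M}_s\delta^*(\varphi(t)|V_s(t)\cap B_\rho)\,dt$. Letting $\rho\to\infty$ completes the proof, by monotone convergence. $\square$

We now construct the matching examples. By a *linear-quadratic problem* we mean one with affine dynamics, affine constraint functions, and a quadratic cost. An integral cost is brought into the form $(\mathcal{CP})$ by adding a state with zero initial value.

THEOREM 4.2. *Let $(Q,x,d)$ be a triple with $d\ne0$ and $P\ne\{0\}$. Let $\xi$ lie in the relative interior of $P$, and let $c\in\mathbb R$.*

(i) *Suppose that $c>E^e(x,d|Q)(\xi)$. Then there are a measurable map $\widetilde Q$, with every $(\widetilde Q(t),0,d)$ similar to $(Q,x,d)$, and a linear-quadratic problem with the constraint $g\in\widetilde Q(t)\times\mathbb R_-$, such that:*

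- *the zero pair is a regular weak local minimum, with $\hat g=0$;*
- *there is a regular critical arc with $d(t)\equiv(d,0)$;*
- *its multiplier is unique up to a positive factor, and for $\lambda=1$ it satisfies $\Omega(\Lambda)=c$ and $\varphi\equiv(\xi,\beta)$ with a constant $\beta\ge0$.*

(ii) *If $c>E^m(x,d|Q)(\xi)$, the same holds for a nondegenerate problem with the constraint $u\in\widetilde Q(t)$, with $d(t)\equiv d$ and $\varphi\equiv\xi$.*

*Proof.* Translate $Q$ so that the base point is $0$, and use the notation of section 3. From now on $x$ denotes a scalar state. As $\xi$ is relatively interior to $P$, there is $c_0>0$ such that
$$-\langle\xi,v\rangle\ge c_0|v|\qquad(v\in P^\circ\cap L).\tag{4.2}$$

(i) *The sets.* Choose $c'$ with $E^e(\xi)<c'<c$. By (4.2), the set
$$A:=\{v\in L\mid\langle\xi,v\rangle=c',\ \operatorname{dist}(v,P^\circ)\le1\}$$
is compact. It is disjoint from $T^e$. Hence there is $\eta\in(0,1)$ such that $\overline{\mathfrak M}_s\operatorname{dist}(v,V_s)\ge2\eta$ on $A$. Take an $\eta$-net $v_1,\dots,v_m$ in $A$, and apply Theorem 3.2 to
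$$F_i(\Gamma):=(\operatorname{dist}(v_i,W(\Gamma))-\eta)^+.$$
By (3.7), $\mu_i\ge\eta$. (If $A$ is empty, apply the theorem to $F_1=0$ instead.)

For $J\in\mathcal J_s$, put
$$D_{s,J}(v):=\frac1{|J|}\int_J\operatorname{dist}(v,W(\Gamma_t-s))\,dt.$$
If $|v-v_i|\le\eta$, then $\operatorname{dist}(v,W(\Gamma))\ge F_i(\Gamma)$. So, for large $s$ and all $J\in\mathcal J_s$, we have $D_{s,J}\ge\eta':=\eta/(2m)$ on $A$. By (3.2), $D_{s,J}$ is invariant under translations by $L^\perp$ and dominates $\operatorname{dist}(\cdot,P^\circ)$. The bound therefore holds on the whole hyperplane $\langle\xi,v\rangle=c'$.

The function $D_{s,J}$ is convex and vanishes at $K\nu$. By (3.2) and (3.7), $K\nu\in T^e$, so $\langle\xi,K\nu\rangle<c'$. Convexity along rays from $K\nu$ now gives, with $N':=(c'-\langle\xi,K\nu\rangle)/\eta'$,
$$\langle\xi,v\rangle\le c'+N'D_{s,J}(v)\qquad(v\in\mathbb R^\gamma).\tag{4.3}$$

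*The problem.* Fix $N\ge\max(N'|\nu|,-\langle\xi,\nu\rangle)$. With states $x\in\mathbb R$, $y\in d^\perp$ and controls $u\in d^\perp$, $u_0\in\mathbb R$, consider
$$\text{Minimize }\ cx(0)^2+\int_0^1(Nu_0-\langle\xi,y\rangle)\,dt$$
$$\text{subject to }\ \dot x=0,\quad\dot y=u,\quad x(0)\ge0,\quad(xd+y+u_0\nu,\,-u_0)\in\widetilde Q(t)\times\mathbb R_-.$$

Condition (H1) is clear, and (H2) follows from (3.1). The vector $(\nu,-1)$ is both a column of $\hat g_u$ and an interior point of $Q_*\times\mathbb R_-$. Take for the $d_i$ the constant functions $(\nu,-1)\pm re_j$, where $(e_j)$ is the standard basis and $r>0$ is small. Only the zero vector is orthogonal to $(\nu,-1)$ and has nonpositive product with every $d_i$. So (H3) holds by compactness of the unit sphere.

The arc with $\delta x=1$ and all other components zero is regular. It is critical by (3.1). Write $\varphi=(\varphi',\beta)$, where $\varphi'(t)\perp d$, and let $\alpha$ be the multiplier of $-x(0)\le0$. Stationarity says that
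$$\int_0^1\big[\lambda(Nu_0-\langle\xi,y\rangle)+\langle\varphi',y+u_0\nu\rangle-\beta u_0\big]dt-\alpha x=0$$
for all real $x$, all Lipschitz $y$ with values in $d^\perp$, and all bounded $u_0$. Hence $\alpha=0$, $\varphi'=\lambda\xi$, and $\beta=\lambda(N+\langle\xi,\nu\rangle)$. These determine $y^*$, because $\mathbf H'$ is onto. Also $\Omega(\Lambda)=\lambda c$.

*Minimality.* Consider an admissible pair with $|u|\le1$. If $x=0$, then $y+u_0\nu\in P^\circ$, and the cost is at least $(N+\langle\xi,\nu\rangle)\int u_0\ge0$.

Let $x=\varepsilon=e^{-s}$ be small, and put $v=y/\varepsilon^2$. By (3.3),
$$|\nu|\,u_0(t)\ge\varepsilon^2\operatorname{dist}(v(t),W(\Gamma_t-s)).$$
Each $J\in\mathcal J_s$ has length at most $\varepsilon^3$, so on $J$ the function $v$ stays within $\varepsilon$ of a constant $v_J$. By (4.3), the cost divided by $\varepsilon^2$ is at least
$$c+\sum_J|J|\big(N'D_{s,J}(v_J)-\langle\xi,v_J\rangle\big)-(N'+|\xi|)\varepsilon\ \ge\ c-c'-(N'+|\xi|)\varepsilon.$$
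This is positive for small $\varepsilon$.

(ii) Put $F(\Gamma):=-\delta^*(\xi|W(\Gamma))\ge0$. By (3.2) and (4.2), this supremum is attained in a ball independent of $\Gamma$. Thus $F(\Gamma)=-\delta^*(\xi|W(\Gamma)\cap B_\rho)$ for all large $\rho$. It follows that $F$ is continuous and, by (3.7), that $\overline{\mathfrak M}_sF(\Gamma^Q-s)=-E^m(\xi)$. Theorem 3.2 with $m=1$ provides $\widetilde Q$ such that
$$\liminf_{s\to\infty}\int_0^1F(\Gamma_t-s)\,dt\ge-E^m(\xi).\tag{4.4}$$

Consider the problem
$$\text{Minimize }\ cx(0)^2+\int_0^1\big(-\langle\xi,u\rangle+N(\pi(u)-x)^2\big)dt\quad\text{subject to }\ \dot x=0,\ \ x(0)\ge0,\ \ u\in\widetilde Q(t).\tag{4.5}$$
The zero pair is regular, and $\delta x=1$, $\delta u=d$ is a regular critical arc. Stationarity forces $\varphi=\lambda\xi$ and $\alpha=0$. So the problem is nondegenerate and $\Omega(\Lambda)=\lambda c$.

The function $\psi_t(b):=\inf\{-\langle\xi,z\rangle\mid z\in\widetilde Q(t),\ \pi(z)=b\}$ is convex. By (3.1), $0\le\psi_t(b)\le Cb^2$, where $C=-K\langle\xi,\nu\rangle$. Its subgradients at $\varepsilon=e^{-s}$ therefore lie in $[0,4C\varepsilon]$, and
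$$\psi_t(b)+N(b-\varepsilon)^2\ge\psi_t(\varepsilon)-4C^2\varepsilon^2/N\qquad(b\in\mathbb R).\tag{4.6}$$
By (3.3), $\psi_t(\varepsilon)=\varepsilon^2F(\Gamma_t-s)$. By (4.4), the cost at $x=\varepsilon$ is thus at least $\varepsilon^2(c-E^m(\xi)-4C^2/N-o(1))$. At $x=0$ the cost is nonnegative. Hence zero is a weak local minimum when $N$ is large. $\square$

COROLLARY 4.3. *The greatest intrinsic integrand valid for all problems $(\mathcal{CP})$ is $E^e$. The greatest intrinsic integrand valid for all nondegenerate problems is $E^m$.*

*Proof.* Both integrands are intrinsic by Lemma 2.2, and valid for their classes by Theorem 4.1. Let $\Sigma$ be intrinsic and valid for one of the two classes, and let $E$ be the corresponding integrand.

Suppose that $d\ne0$ and $P\ne\{0\}$. For $\xi$ in the relative interior of $P$ and $c>E(\xi)$, apply (1.1) to the problem of Theorem 4.2. By homogeneity, (I2), and (I3), it reads $c\ge\Sigma(x,d|Q)(\xi)$. Hence $\Sigma\le E$ on the relative interior.

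For arbitrary $\xi\in P$, take a relatively interior $\xi_0$. Since all the sets $V_s$ and $T^e$ lie in $P^\circ$, we have $E(\xi+\theta\xi_0)\le E(\xi)$ for $\theta>0$. Letting $\theta\to0$ and using (I1) gives $\Sigma(\xi)\le E(\xi)$.

If $P=\{0\}$, both functions vanish. If $d=0$, then $E=0$. In that case, minimize $-\int\langle\xi,u\rangle$ subject to $u\in Q$. The minimizer $\hat u\equiv x$ with the zero arc is nondegenerate and has $\Omega=0$, so $\Sigma(\xi)\le0$. $\square$

## 5. Maximal integrands in the plane.

Corollary 4.3 does not cover integrands tied to a particular choice of scales. We now allow these. In this section $\gamma=2$, and (I1)–(I3) are not imposed. An integrand on planar triples is *admissible* if it is valid for all nondegenerate problems with $\gamma=2$. It is *maximal* if it is admissible and no other admissible integrand dominates it.

A *medial limit* is a linear functional $\mathfrak m$ on $\ell^\infty$, lying between $\liminf$ and $\limsup$, with the following property. For every uniformly bounded sequence $\alpha=(\alpha_n)$ of Lebesgue measurable functions on $[0,1]$, the function $\mathfrak m(\alpha(t))$ is measurable and
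$$\int_0^1\mathfrak m(\alpha(t))\,dt=\mathfrak m\Big(\int_0^1\alpha(t)\,dt\Big).$$
This agrees with the usual definition through universal measurability, since every Borel probability on $[-1,1]^{\mathbb N}$ is an image of Lebesgue measure. Mokobodzki (see [Mey73]) and Christensen [Chr74] constructed medial limits under the continuum hypothesis. Larson [Lar09] showed that their nonexistence is also consistent with ZFC.

THEOREM 5.1. *A maximal planar integrand exists if and only if a medial limit exists. Thus, if ZFC is consistent, it neither proves nor refutes the existence of such an integrand.*

A *datum* is $\mathfrak q=(Q,x,d,\xi)$, where $(Q,x,d)$ is a planar triple and $\xi\in P$. Write $\Sigma(\mathfrak q)$ for $\Sigma(x,d|Q)(\xi)$. The *profile*
$$\chi_{\mathfrak q}(s):=\delta^*(\xi|V_s\cap B_{M+1})$$
is bounded and, by section 2, uniformly continuous. A *family* is a map $\mathfrak q_t=(Q(t),x(t),d(t),\varphi(t))$ into the set of data such that $Q$ satisfies (H2), $x,d\in L^\infty$, $\varphi\in L^1$, and $V(x,d|\operatorname{sel}_\infty(Q))\ne\emptyset$.

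LEMMA 5.2. *An integrand $\Sigma$ is admissible if and only if, for every family, $t\mapsto\Sigma(\mathfrak q_t)$ is integrable and*
$$\int_0^1\Sigma(\mathfrak q_t)\,dt\le\limsup_{s\to\infty}\int_0^1\chi_{\mathfrak q_t}(s)\,dt.\tag{5.1}$$

*Proof.* Sufficiency follows from (4.1). For necessity, fix a family and a number $c$ exceeding the right side of (5.1). Consider
$$\text{Minimize }\ cy(0)^2+\int_0^1\big(-\langle\varphi,u\rangle+N|\varphi|\,|u-yd|^2\big)dt\quad\text{subject to }\ \dot y=0,\ \ y(0)\ge0,\ \ x(t)+u\in Q(t).$$
At the zero pair, with the arc $\delta y=1$, $\delta u=d$, this problem is nondegenerate. For $\lambda=1$, its multiplier has the component $\varphi$, and $\Omega=c$. It suffices to show that zero is a weak local minimum for large $N$.

At $y=0$ the cost is nonnegative. At $y=\varepsilon=e^{-s}$ it is at least $\varepsilon^2(c-\int\chi^N_{\mathfrak q_t}(s)\,dt)$, where
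$$\chi_{\mathfrak q}^N(s):=\varepsilon^{-2}\sup_{u\in Q-x}\big(\langle\xi,u\rangle-N|\xi||u-\varepsilon d|^2\big)\le0.$$
We have $(\chi_{\mathfrak q}^N-\chi_{\mathfrak q})^+\le(M+1)|\xi|$. By Fatou's lemma and dominated convergence, it is enough to prove for each datum that
$$\lim_{N\to\infty}\limsup_{s\to\infty}\,(\chi^N_{\mathfrak q}(s)-\chi_{\mathfrak q}(s))^+=0.\tag{5.2}$$

If $d=0$ or $\xi=0$, then $\chi_{\mathfrak q}=0$ and (5.2) is clear. Otherwise put $\psi(b):=\inf\{-\langle\xi,u\rangle\mid u\in Q-x,\ \pi(u)=b\}$. This function is convex and nonnegative. Since $Q-x$ is convex, contains $0$, and passes within $Mb^2$ of $bd$ for all $b>0$, we have $\psi(b)\le Cb^2$ for small $b>0$, with $C=(M+1)|\xi|$.

As $d$ and $\xi$ span the plane, the vector $-\varepsilon^{-2}\psi(\varepsilon)\xi/|\xi|^2$ belongs to $V_s\cap B_{M+1}$ for large $s$. Thus $\chi_{\mathfrak q}(s)\ge-\varepsilon^{-2}\psi(\varepsilon)$. The argument for (4.6) gives
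$$\chi^N_{\mathfrak q}(s)\le-\varepsilon^{-2}\psi(\varepsilon)+\frac{4C^2}{N|\xi||d|^2},$$
and (5.2) follows. $\square$

We also need a supply of profiles. Let $\psi$ be even and convex, with $0\le\psi(b)\le\text{const}\cdot b^2$. Consider the datum $(\operatorname{epi}\psi,\,0,\,(1,0),\,(0,-1))$. On bounded sets, its $V_s$ is given by
$$v_2\ge\kappa(s)+o(1),\qquad\kappa(s):=e^{2s}\psi(e^{-s}),\tag{5.3}$$
so its profile is $-\kappa+o(1)$.

In particular, let $\chi\in C^2(\mathbb R)$ be bounded together with $\chi'$ and $\chi''$. The function $\psi(b)=b^2(C-\chi(-\log|b|))$ has second derivative $2(C-\chi)+3\chi'-\chi''$ for $b\ne0$, so it is convex for large $C$. This gives a datum $\mathfrak q[\chi]$ with profile $\chi-C+o(1)$.

*Proof of Theorem 5.1.* Let $\mathfrak m$ be a medial limit, and put $\Sigma(\mathfrak q):=\mathfrak m((\chi_{\mathfrak q}(n))_n)$. By truncation, $\mathfrak m$ commutes with integration also for sequences dominated by an integrable function. So (5.1) holds, and $\Sigma$ is admissible.

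Let $\Sigma'\ge\Sigma$ be admissible. Given $\mathfrak q$ and $\eta>0$, mollification provides $\chi$ as above with $|\chi+\chi_{\mathfrak q}|\le\eta$. Apply (5.1) to the family equal to $\mathfrak q$ on one half of $[0,1]$ and to $\mathfrak q[\chi]$ on the other. We get
$$\Sigma'(\mathfrak q)+\Sigma'(\mathfrak q[\chi])\le-C+\eta\le\Sigma(\mathfrak q)+\Sigma(\mathfrak q[\chi])+2\eta.$$
Hence $\Sigma'(\mathfrak q)\le\Sigma(\mathfrak q)+2\eta$, and $\Sigma$ is maximal.

Conversely, let $\Sigma$ be maximal. For a bounded function $\chi$, define
$$p(\chi):=\inf\Big\{\limsup_{s\to\infty}\Big(\chi(s)+\int\chi_{\mathfrak q_t}(s)\,dt\Big)-\int\Sigma(\mathfrak q_t)\,dt\Big\},$$
where the infimum is over all families. Families can be scaled by multiplying $\varphi$ by a nonnegative constant. They can be added by compressing each onto half of $[0,1]$ and doubling $\varphi$. From this and (5.1), $p$ is sublinear and lies between $\liminf$ and $\limsup$. Applying (5.1) to a sum of two families also gives
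$$\int\Sigma(\mathfrak q_t)\,dt\le p\Big(\int\chi_{\mathfrak q_t}\,dt\Big).\tag{5.4}$$
In particular, $\Sigma(\mathfrak q)\le p(\chi_{\mathfrak q})$, with equality if $\xi=0$.

Fix $\mathfrak q=(Q,x,d,\xi)$ with $\xi\neq0$. Let $\Sigma'$ equal $rp(\chi_{\mathfrak q})$ at the data $(Q,x,d,r\xi)$, $r>0$, and equal $\Sigma$ elsewhere. Given a family, let $A$ be the measurable set on which it lies on this ray, and put $\bar r=\int_Ar(t)\,dt$. In the definition of $p$, use the same family with $\varphi$ replaced by $0$ on $A$. This yields
$$\int\Sigma'(\mathfrak q_t)\,dt=p(\bar r\chi_{\mathfrak q})+\int_{[0,1]\setminus A}\Sigma(\mathfrak q_t)\,dt\le\limsup_{s\to\infty}\int\chi_{\mathfrak q_t}(s)\,dt.$$
So $\Sigma'$ is admissible. By maximality, $\Sigma(\mathfrak q)=p(\chi_{\mathfrak q})$ for every datum.

Choose a smooth, compactly supported $\vartheta\ge0$ whose integer translates sum to $1$. For $\alpha\in\ell^\infty$, put
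$$\chi_\alpha(s):=\sum_n\alpha_n\vartheta(s-n),\qquad \mathfrak m(\alpha):=p(\chi_\alpha).$$
Then $\mathfrak m$ is sublinear and lies between $\liminf$ and $\limsup$.

If $\alpha(t)$ is measurable and uniformly bounded, the data $\mathfrak q[\chi_{\alpha(t)}]$, with a common $C$, form a family. Adding a convergent function to $\chi$ changes $p(\chi)$ by its limit, so $\Sigma(\mathfrak q[\chi_{\alpha(t)}])=\mathfrak m(\alpha(t))-C$. Hence $\mathfrak m(\alpha(t))$ is integrable, and (5.4) gives
$$\int\mathfrak m(\alpha(t))\,dt\le\mathfrak m\Big(\int\alpha(t)\,dt\Big).$$
For two-valued $\alpha(\cdot)$ this is superadditivity, so $\mathfrak m$ is linear. Replacing $\alpha$ by $-\alpha$ turns the inequality into an equality. Thus $\mathfrak m$ is a medial limit. $\square$

## 6. Examples.

Take $Q=\operatorname{epi}\psi$, $d=(1,0)$, and $\xi=(0,-1)$, with base point $0$. By (5.3), the four integrands at $\xi$ are
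$$E^i=-\limsup\kappa,\qquad E^e=-\inf\{c\mid\overline{\mathfrak M}(\kappa-c)^+=0\},\qquad E^m=-\overline{\mathfrak M}\kappa,\qquad E^o=-\liminf\kappa.$$

We use polygonal modifications of a parabola, of the kind that separate $T^i$ from $T^o$ in [BCS99] and [BS00]. Fix $l>0$. If $b^2$ is replaced by its chord over $[e^{-r-l},e^{-r}]$, then on $[r,r+l]$
$$\kappa(s)=(1+e^{-l})e^{s-r}-e^{-l}e^{2(s-r)}.$$
This function has minimum $1$, mean $\sinh(l)/l$, and maximum $\cosh^2(l/2)$. Inserting such chords, symmetrically in $b$, gives the following values.

| Chords at | $-E^i$ | $-E^e$ | $-E^m$ | $-E^o$ |
|---|---|---|---|---|
| $r=j^2l$, $j\ge1$ | $\cosh^2(l/2)$ | $1$ | $1$ | $1$ |
| $r=jl$, $j\in\mathbb Z$ | $\cosh^2(l/2)$ | $\cosh^2(l/2)$ | $\sinh(l)/l$ | $1$ |

Letting $l\to\infty$ shows that each of the three successive ratios can be arbitrarily large. The second row and Theorem 4.2(i) show that the rank condition cannot be dropped from Theorem 4.1(ii).

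Now consider the following instance of (4.5):
$$(\mathcal C)\quad\text{Minimize }\ \int_0^1\big(u_2+N(u_1-x)^2\big)dt-cx(0)^2\quad\text{subject to }\ \dot x=0,\ \ x(0)\ge0,\ \ u\in Q.$$
At the zero pair, the critical arcs are those with constant $\delta x\ge0$ and $\delta u_2=0$. For $\lambda=1$ we have $\varphi\equiv\xi$ and
$$\Omega=N\int_0^1(\delta u_1-\delta x)^2dt-c\,\delta x^2.$$

*Example 6.1: a strict improvement.* Let $Q$ be the set in the first row, and let $1<c<\cosh^2(l/2)$. For $\Sigma=E^i$, the difference of the two sides of (1.1) is
$$\int_0^1\big[N(\delta u_1-\delta x)^2+\cosh^2(l/2)\,\delta u_1^2-c\,\delta x^2\big]dt.$$
For large $N$ the quadratic form in brackets is positive definite. So the zero pair passes the test of Theorem 1.1 on every critical arc, with a coercive margin. For $\delta x=1$ and $\delta u=d$, however, Theorem 4.1(i) requires $-c\ge-1$. Hence the zero pair is not a weak local minimum.

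*Example 6.2: the outer set fails.* Let $Q$ be the set in the second row, and put
$$Q_t:=\{u\mid(e^{-lt}u_1,e^{-2lt}u_2)\in Q\}\qquad(0\le t\le1).$$
The function $\kappa$ of $Q_t$ is $\kappa(s+lt)$, whose integral over $t$ equals $\sinh(l)/l$ for every $s$. By Lemma 5.2, every admissible $\Sigma$, intrinsic or not, satisfies
$$\int_0^1\Sigma(0,d|Q_t)(\xi)\,dt\le-\frac{\sinh l}{l}<-1.\tag{6.1}$$
Thus $E^o$ is not valid, even for nondegenerate problems.

Nor is there a greatest admissible integrand. For each sequence $s_n\to\infty$, the integrand $\liminf_n\chi_{\mathfrak q}(s_n)$ satisfies (5.1), by Fatou's lemma. For each $t$, a suitable sequence gives it the value $-1$ at $Q_t$. An integrand dominating all of these would violate (6.1).

*Example 6.3: a gap remains.* Let $\Sigma$ be any admissible integrand that is positively homogeneous of degree two in $d$. By (5.1), $\Sigma\le0$. Choose $1<c<c'<\sinh(l)/l$. By (6.1), there is $t_0$ with $\Sigma(0,d|Q_{t_0})(\xi)\le-c'$.

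Consider $(\mathcal C)$ with the constant control set $Q_{t_0}$. The difference of the two sides of (1.1) is at least
$$\int_0^1\big[N(\delta u_1-\delta x)^2+c'(\delta u_1^+)^2-c\,\delta x^2\big]dt.$$
For large $N$, this dominates a positive multiple of $\delta x^2+\|\delta u\|_2^2$ on all critical arcs. Yet $Q_{t_0}$ has vertices $(\varepsilon,\varepsilon^2)$ with $\varepsilon>0$ arbitrarily small, and the admissible pair $x\equiv\varepsilon$, $u\equiv(\varepsilon,\varepsilon^2)$ has cost $(1-c)\varepsilon^2<0$. Hence no such integrand makes the coercive form of (1.1) sufficient for a weak local minimum.
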